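# A Short Proof That Individualized Group Learning Attains the Bayes Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Individualized group learning (iGroup) estimates the parameter of one individual by pooling similar individuals. The main theorem of Cai, Chen and Xie states that, when both the individual estimates and an exogenous variable are used, the pooled estimator converges to the Bayes estimator, with mean squared error of order $K^{-4/(d+4)}$ at the optimal bandwidth. This article gives an elementary proof based on the fact that the iGroup weights produce no smoothing bias. No central limit theorem, bias expansion or kernel regression theory is needed. Consistency is proved in full, without the original dense and smooth parameter assumptions. The rate is false without a moment condition. Under a second moment condition we prove matching upper and lower bounds at every admissible bandwidth. These give the stated rate at the stated bandwidth, and also show that this bandwidth is not optimal.

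**Keywords:** Individualized Inference, Empirical Bayes, Importance Sampling, Kernel Smoothing

## 1 Introduction

When a population contains many individuals with few observations each, an estimate for one individual can be improved by using the others. The benchmark is the Bayes estimator under the unknown population distribution. Cai, Chen and Xie (2019), hereafter CCX, proposed iGroup to reach this benchmark by weighted aggregation.

Their main result, Theorem 9, treats the complete case, in which the weights use both the individual estimates and a $d$-dimensional exogenous variable. For $K$ individuals and bandwidth $b$, it makes three claims:

1. The weighted average converges in probability to the posterior mean.
2. Its mean squared error has order $K^{-4/(d+4)}$ when $b\asymp K^{-1/(d+4)}$. (The printed bandwidth lacks the minus sign.)
3. This bandwidth is optimal.

Their Theorem 10 is the counterpart for convex objective functions. Theorem numbers and comments refer to the arXiv version, which we have not compared with the journal version.

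The original proof, the only one known to us, applies the law of large numbers at a fixed bandwidth and then lets the bandwidth vanish. For the rate it invokes the central limit theorem and the bias and variance formulas of kernel regression. Theorem 10 draws further on the proofs of three earlier theorems.

Our proof starts from one identity: given its exogenous variable, every neighbor contributes an error of mean exactly zero. With finite variances, consistency and the rate in probability then follow from Chebyshev's inequality. One short lemma removes the variance condition from claim 1, and another gives the mean squared error in claim 2. Claim 2 cannot be proved from the printed assumptions alone, and claim 3 is false. We give counterexamples to both.

The ingredients have earlier sources. CCX themselves identify their weight as a Radon–Nikodym derivative and record the change of measure in their Section 2.2, but do not use it to eliminate the bias. It is the proper weighting property of Liu and Chen (1998). Truncation of importance weights is classical; see Chatterjee and Diaconis (2018). Dispensing with smoothness through $L^1$ arguments follows Devroye and Wagner (1979) and Devroye (1981). Our use of convexity follows Hjort and Pollard (2011).

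The closest results on mean squared error concern self-normalized importance sampling (Agapiou et al., 2017, Theorem 2.3; Deligiannidis et al., 2024, Theorem 2.2). They use a fixed weight function and, for unbounded integrands, more than two moments. Two moments suffice here because the target individual's own weight keeps the denominator away from zero.

Section 2 sets out the model, Section 3 states the results, Section 4 gives the counterexamples, and Section 5 discusses the scope. Proofs are collected in the Appendix.

## 2 General Framework

### 2.1 Problem setup

The individuals $(\theta_k,x_k,z_k)$, $k=0,\dots,K$, are independent and identically distributed, and $\theta_k$ has an unknown distribution $\pi$ on an interval $\Omega_\theta$. Given $\theta_k$, the data $x_k$ are independent of the exogenous variable $z_k\in\mathbb R^d$. The estimator $\hat\theta_k=\hat\theta(x_k)$ is sufficient and has density $p(y\mid\theta)$ with respect to a $\sigma$-finite measure, written $dy$.

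As in the original proof, $z_k$ has a Lebesgue density $p(z)$. Put
$$p(y\mid z)=\int p(y\mid\theta)\,\pi(d\theta\mid z),\qquad p(y,z)=p(y\mid z)\,p(z).$$
We write $\mathbb E_0$ and $P_0$ for expectation and probability given $(x_0,z_0)$. Constants in statements about $\mathbb E_0$ may depend on $(x_0,z_0)$.

The predictive density of a replicate of $\hat\theta_0$ is
$$q(y)=\frac{\int p(y\mid\theta)\,p(\hat\theta_0\mid\theta)\,\pi(d\theta\mid z_0)}{p(\hat\theta_0\mid z_0)}.$$
Note that $q(y)=0$ wherever $p(y\mid z_0)=0$. Write $Qh=\int h(y)q(y)\,dy$. By Fubini's theorem and sufficiency,
$$Qh=\mathbb E_\pi\Big[\int h(y)\,p(y\mid\theta_0)\,dy\ \Big|\ x_0,z_0\Big].\tag{1}$$

### 2.2 The aggregated estimators

Abbreviate $\mathcal K(\|u\|)$ to $\mathcal K(u)$, and let $\mathcal K_k=\mathcal K((z_k-z_0)/b)$.

**Assumption 1 (Kernel and bandwidth).** The kernel is nonnegative with $\int_{\mathbb R^d}\mathcal K(u)\,du=1$. As $K\to\infty$, we have $b\to0$ and $N:=Kb^d\to\infty$.

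This is Assumption 3 of CCX without its tail condition. The integral is taken over $\mathbb R^d$, as in their proof, and its normalization does not affect the estimators.

The iGroup weights, equations (3)–(5) of CCX, and the associated sums are
$$w_k=\mathcal K_k\,\frac{q(\hat\theta_k)}{p(\hat\theta_k\mid z_k)},\qquad S(h)=\frac1N\sum_{k=0}^K w_k\,h(\hat\theta_k).$$
With $\mathrm{id}(y)=y$, the two estimators are
$$\hat\theta_0^{(c)}=\frac{S(\mathrm{id})}{S(1)},\qquad \tilde\theta_0^{(c)}\in\operatorname*{arg\,min}_{\theta\in\Omega_\theta}S\big(M(\theta,\cdot)\big).$$
Here the objective function $M$ corresponds to a loss $L$ through
$$\int M(\theta,y)\,p(y\mid\theta')\,dy=L(\theta,\theta')+C(\theta').\tag{2}$$

Like CCX, we presuppose that these objects exist. That is, $w_0$ is finite, a measurable minimizer is chosen, and $Q(\mathrm{id})$, $QM(\theta,\cdot)$ and the posterior risks converge absolutely wherever they are used. A ratio $0/0$ is given any fixed value. The weight $w_0$ does not depend on $K$, and $w_0\ge\mathcal K(0)$ by Jensen's inequality.

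## 3 Theoretical Results

### 3.1 The absence of smoothing bias

The denominator of $w_k$ is the conditional density of $\hat\theta_k$, so it cancels on integration. For $k\ge1$,
$$\mathbb E_0[w_kh(\hat\theta_k)\mid z_k]=\mathcal K_k\int_{\{p(y\mid z_k)>0\}}h(y)q(y)\,dy.\tag{3}$$
For $h\ge0$ this is at most $\mathcal K_k\,Qh$. It equals $\mathcal K_k\,Qh$ whenever $q$ is absolutely continuous with respect to $p(\cdot\mid z_k)$, however far $z_k$ is from $z_0$.

To average over $z_k$, define
$$\delta_b(z)=\iint\mathcal K(u)\,|p(y,z+bu)-p(y,z)|\,dy\,du,$$
and call $z_0$ *regular* if $p(z_0)>0$ and $\delta_b(z_0)\to0$. Integrating out $y$ shows that, at a regular point,
$$\int\mathcal K(u)\,|p(z_0+bu)-p(z_0)|\,du\le\delta_b(z_0)\to0,\qquad\text{so}\qquad b^{-d}\,\mathbb E_0\mathcal K_1\to p(z_0).\tag{4}$$

The next assumption involves a function $H\ge1$ and is used only for rates.

**Assumption 2 (Second moment).** The point $z_0$ is regular and $\mathcal K(0)>0$. For large $K$, $q$ is absolutely continuous with respect to $p(\cdot\mid z_1)$ almost surely on $\{\mathcal K_1>0\}$, and
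$$\mathbb E_0\big[w_1^2H(\hat\theta_1)^2\big]=O(b^d).$$

The first sentence holds almost surely for every nonincreasing kernel (Remark I). CCX presuppose absolute continuity when they treat the weight as a Radon–Nikodym derivative. The moment bound is the variance estimate that their proof asserts, and is the analogue of the moment conditions in their Theorems 6 and 7. For a bounded kernel of compact support, it holds if $\int H(y)^2q(y)^2/p(y\mid z)\,dy$ is bounded near $z_0$.

We can now give the central argument. Suppose $\hat\theta_k$ is unbiased. By (1), the posterior mean is $\Theta_0=Q(\mathrm{id})$. With $s(y)=y-\Theta_0$,
$$\hat\theta_0^{(c)}-\Theta_0=S(s)/S(1),\qquad Qs=0.\tag{5}$$
Take Assumption 2 with $H(y)=1+|y|$. By (3), the terms $k\ge1$ of $S(s)$ have mean zero, so $\mathbb E_0S(s)^2=O(1/N)$. The denominator has mean tending to $p(z_0)>0$ and variance $O(1/N)$. Hence $\hat\theta_0^{(c)}-\Theta_0=O_p(N^{-1/2})$.

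### 3.2 Aggregating estimators

**Theorem 1.** *Let $\hat\theta_k$ be unbiased, let Assumption 1 hold, and put $\Theta_0=\mathbb E_\pi[\theta_0\mid x_0,z_0]$.*

*(i) $\hat\theta_0^{(c)}\to\Theta_0$ in probability. The convergence also holds under $P_0$ whenever $z_0$ is regular.*

*(ii) If Assumption 2 holds with $H(y)=1+|y|$ and the predictive distribution is not a point mass, then*
$$\mathbb E_0\big(\hat\theta_0^{(c)}-\Theta_0\big)^2\asymp\frac1{Kb^d}.$$
*In particular, the order is $K^{-4/(d+4)}$ when $b\asymp K^{-1/(d+4)}$.*

See the Appendix for the proof. Part (i) needs no continuity, no second moment and no condition on supports.

### 3.3 Aggregating objective functions

The two lemmas behind Theorem 1 also cover the second estimator.

**Theorem 2.** *Let Assumption 1 hold. Let $M$ satisfy (2) and be convex in $\theta$, and let $\Theta_0$ be the unique minimizer of $\mathbb E_\pi[L(\theta,\theta_0)\mid x_0,z_0]$.*

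*(i) $\tilde\theta_0^{(c)}\to\Theta_0$ in probability, whether or not the term $k=0$ is included.*

*(ii) Suppose that, for some $0<\rho\le\infty$,*
$$0<c_1(y)\le\partial_\theta^2M(\theta,y)\le c_2(y)\quad\text{for all }\theta\in(\Theta_0-\rho,\Theta_0+\rho)\subset\Omega_\theta.$$
*Put $s(y)=\partial_\theta M(\Theta_0,y)$. If $Q|s|>0$ and Assumption 2 holds with $H=1+|s|+c_2$, then*
$$\mathbb E_0\Big[\min\big\{|\tilde\theta_0^{(c)}-\Theta_0|,\rho\big\}^2\Big]\asymp\frac1{Kb^d}.$$

This is also proved in the Appendix. Part (i) drops the differentiability assumed by CCX. Part (ii) gives the order of the mean squared error itself when $\rho=\infty$ or $\Omega_\theta$ is bounded. In all cases it gives the rate $O_p(N^{-1/2})$.

**Remark I.** For a kernel nonincreasing in $\|u\|$, $z_0$ is almost surely regular. For such kernels, $\int\mathcal K(u)f(z+bu)\,du\to f(z)$ almost everywhere for each $f\in L^1(\mathbb R^d)$ (Stein and Weiss, 1971, Chapter I, Theorem 1.25). Apply this to $f(z)=\|p(\cdot,z)-g\|_1-\|g\|_1$, with $g$ in a countable dense subset of $L^1(dy)$. Then $\limsup\delta_b(z)\le2\inf_g\|p(\cdot,z)-g\|_1=0$ almost everywhere.

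**Remark II.** Neither lemma uses that $y$ is scalar, so Theorem 1 extends to vector parameters coordinate by coordinate.

## 4 Examples

One model shows why the rate statement of CCX must be amended. Let $\theta_k$ be uniform on $[0,1]$ and let
$$z_k=\theta_k+\epsilon_k,\qquad \hat\theta_k=x_k=\theta_k+\zeta_k.$$
Here $\epsilon_k$ is standard normal, $\zeta_k$ has Student's distribution with $\nu\in\{2,3\}$ degrees of freedom, and $\theta_k,\epsilon_k,\zeta_k$ are independent. Take $\mathcal K=\frac12\mathbf 1_{[-1,1]}$, with $b\to0$ and $Kb\to\infty$.

All hypotheses of their Theorem 9 hold with $d=1$. The estimator is sufficient and unbiased, the uniform distribution gives their dense assumption, and the bounded derivative of Student's density gives their smooth parameter assumption.

**Proposition 1.** *In this model:*

*(a) If $\nu=2$, then $\mathbb E_0(\hat\theta_0^{(c)}-\Theta_0)^2=\infty$ for every $K\ge1$ and $b>0$.*

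*(b) If $\nu=3$ and $b=1/\log K$, then $\mathbb E_0(\hat\theta_0^{(c)}-\Theta_0)^2\asymp(\log K)/K=o(K^{-4/5})$.*

*(c) If $\nu=3$, then $Kb\;\mathbb E(\hat\theta_0^{(c)}-\Theta_0)^2\to\infty$.*

The proof closes the Appendix. Part (a) shows that some moment condition is needed, and part (b) shows that $K^{-1/(d+4)}$ is not the optimal bandwidth. Part (c) shows that the rate must in general be read conditionally on individual 0, which is also how the original proof proceeds.

## 5 Conclusion and Discussion

In the complete case, iGroup is an importance sampler for the predictive distribution of the target individual. The likelihood ratio centers each neighbor correctly, so the kernel affects the variance but introduces no $b^2$ bias. The proof therefore needs only first and second moment calculations.

Our results, like Theorems 9 and 10 of CCX, concern the exact weights. In practice the weights are estimated by bootstrap and kernel methods. That step has its own smoothing error and may call for a smaller bandwidth. It is not analyzed here.

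## Bibliography

Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D., and Stuart, A. M. (2017). Importance sampling: intrinsic dimension and computational cost. *Statistical Science*, 32(3):405–431.

Cai, C., Chen, R., and Xie, M. (2019). Individualized group learning. arXiv:1906.05533. Journal version: *Journal of the American Statistical Association*, 118(541):622–638, 2023.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *The Annals of Applied Probability*, 28(2):1099–1135.

Chow, Y. S. and Teicher, H. (1997). *Probability Theory: Independence, Interchangeability, Martingales*, 3rd edition. Springer.

Deligiannidis, G., Jacob, P. E., Khribch, E. M., and Wang, G. (2024). On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514.

Devroye, L. (1981). On the almost everywhere convergence of nonparametric regression function estimates. *The Annals of Statistics*, 9(6):1310–1319.

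Devroye, L. P. and Wagner, T. J. (1979). The $L_1$ convergence of kernel density estimates. *The Annals of Statistics*, 7(5):1136–1139.

Hjort, N. L. and Pollard, D. (2011). Asymptotics for minimisers of convex processes. arXiv:1107.3806.

Liu, J. S. and Chen, R. (1998). Sequential Monte Carlo methods for dynamic systems. *Journal of the American Statistical Association*, 93(443):1032–1044.

Stein, E. M. and Weiss, G. (1971). *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton University Press.

## Appendix

### Proof of Theorem 1(i)

**Lemma 1.** *Under Assumption 1, if $z_0$ is regular and $Q|h|<\infty$, then $\mathbb E_0|S(h)-p(z_0)Qh|\to0$.*

*Proof.* By linearity take $h\ge0$, and put $\mu=p(z_0)Qh$. Discard the term $k=0$, which is $O(1/N)$. Let $S_m\le S(h)$ be obtained by capping each $w_kh(\hat\theta_k)$ at $m(\mathcal K_k\wedge1)$. With $z=z_0+bu$,
$$\mathbb E_0S_m=\iint\min\big\{\mathcal K(u)\,p(z)\,q(y)h(y),\ m(\mathcal K(u)\wedge1)\,p(y,z)\big\}\,dy\,du.$$
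Let $\mu_m$ be the same integral with $z=z_0$. Then, as $K\to\infty$,
$$|\mathbb E_0S_m-\mu_m|\le(Qh+m)\,\delta_b(z_0)\to0,\qquad \operatorname{Var}_0S_m\le\frac mN\,\mathbb E_0S_m\to0.$$
By (3) and (4), $\limsup\mathbb E_0S(h)\le\mu$. Writing $S(h)-\mu=(S(h)-S_m)+(S_m-\mu_m)-(\mu-\mu_m)$ therefore gives
$$\limsup\mathbb E_0|S(h)-\mu|\le2(\mu-\mu_m).$$
Since $q(y)=0$ wherever $p(y,z_0)=0$, monotone convergence gives $\mu_m\uparrow\mu$ as $m\to\infty$. ∎

At a regular point, Lemma 1 gives $S(\mathrm{id})/S(1)\to Q(\mathrm{id})=\Theta_0$ in $P_0$-probability.

For the unconditional statement, continuity of translation in $L^1(\mathbb R^d)$ and dominated convergence give
$$\int\delta_b(z)\,dz=\iint\mathcal K(u)\,\|p(y,\cdot+bu)-p(y,\cdot)\|_1\,dy\,du\to0.\tag{6}$$
So every subsequence has a further subsequence along which $z_0$ is almost surely regular. Along it, $P_0(|\hat\theta_0^{(c)}-\Theta_0|>\varepsilon)\to0$ almost surely, and hence in expectation. Convergence along the whole sequence follows. ∎

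### Proof of Theorem 1(ii)

By (5), it suffices to apply the next lemma with $c=1$. Here $Q|s|>0$ because the predictive distribution is not a point mass.

**Lemma 2.** *Let Assumptions 1 and 2 hold. Suppose that $Qs=0$, that $c$ is a positive function, and that $|s|+c$ is bounded by a multiple of $H$. Then $R=S(s)/S(c)$ satisfies*
$$\mathbb E_0R^2=O(1/N),\qquad \liminf N\,\mathbb E_0R^2\ge\frac{a\,(Q|s|)^2}{p(z_0)\,(Qc)^2},$$
*where $a>0$ depends only on the kernel.*

*Proof.* Put $X_k=w_ks(\hat\theta_k)$ and $W_k=w_kc(\hat\theta_k)$. Then $R=T/D$, where $T=\sum_{k=0}^KX_k$ and $D=\sum_{k=0}^KW_k$. The terms $X_0$ and $W_0>0$ are constants. By (3), (4) and Assumption 2,
$$\mathbb E_0X_1=0,\qquad \mathbb E_0W_1\sim b^dp(z_0)Qc,\qquad \mathbb E_0\big[|X_1|+X_1^2+W_1^2\big]=O(b^d).$$
Independence then gives
$$\mathbb E_0T^2=O(N),\qquad \mathbb E_0\Big(\sum_k|X_k|\Big)^2=O(N^2),\qquad \mathbb E_0D^2\sim\big(Np(z_0)Qc\big)^2.$$

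*Upper bound.* Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, there are constants $t,\lambda>0$ with $\mathbb E_0e^{-tW_1}\le e^{-2\lambda b^d}$ for large $K$. Considering the cases $tD\ge\lambda N$ and $tD<\lambda N$, and using $D\ge W_0$, we have
$$R^2\le\frac{t^2T^2}{\lambda^2N^2}+\frac{T^2e^{\lambda N-tD}}{W_0^2}.$$
The first term has mean $O(1/N)$. In the second, expand $T^2$, and in the term containing $X_jX_k$ drop $W_j$ and $W_k$ from $D$. This gives
$$\mathbb E_0\big[T^2e^{\lambda N-tD}\big]\le e^{\lambda N}\big(\mathbb E_0e^{-tW_1}\big)^{K-2}\sum_{j,k}\mathbb E_0|X_jX_k|=O(N^2e^{-\lambda N})=O(1/N).$$

*Lower bound.* The Marcinkiewicz–Zygmund inequality states that $\mathbb E|\sum\xi_k|\ge A\,\mathbb E(\sum\xi_k^2)^{1/2}$ for independent, integrable, centered $\xi_k$, with an absolute constant $A>0$ (Chow and Teicher, 1997, Section 10.3).

Given $z_1,\dots,z_K$, the variables $X_1,\dots,X_K$ are independent. By (3) they are centered, and $|X_k|$ has conditional mean $\mathcal K_kQ|s|$. The inequality, followed by Jensen's inequality for the Euclidean norm, gives
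$$\mathbb E_0|T-X_0|\ge A\,Q|s|\ \mathbb E_0\Big(\sum_{k=1}^K\mathcal K_k^2\Big)^{1/2}.$$
Choose $\varepsilon>0$ such that $\{u:\mathcal K(u)>\varepsilon\}$ has volume $v>0$. By (4), the number of $k\ge1$ with $\mathcal K_k>\varepsilon$ is binomial with mean asymptotic to $Nvp(z_0)$. Divided by $N$, it thus tends to $vp(z_0)$ in probability. Hence
$$\liminf N^{-1/2}\,\mathbb E_0|T|\ge A\varepsilon\,Q|s|\sqrt{vp(z_0)}.$$
Finally, $(\mathbb E_0|T|)^2\le\mathbb E_0R^2\;\mathbb E_0D^2$ by the Cauchy–Schwarz inequality. The bound follows with $a=A^2\varepsilon^2v$. ∎

### Proof of Theorem 2

Let $F(\theta)=S(M(\theta,\cdot))$, a convex function.

(i) Let $z_0$ be regular. By Lemma 1, (1) and (2), for each $\theta\ne\Theta_0$,
$$F(\theta)-F(\Theta_0)\to p(z_0)\,\mathbb E_\pi[L(\theta,\theta_0)-L(\Theta_0,\theta_0)\mid x_0,z_0]>0$$
in $P_0$-probability, with or without the term $k=0$. Apply this to those of the two points $\Theta_0\pm\varepsilon$ that lie in $\Omega_\theta$. By convexity, with probability tending to one, every minimizer of $F$ is within $\varepsilon$ of $\Theta_0$. The argument following (6) removes the regularity condition.

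(ii) Near $\Theta_0$, the difference quotients of $M$ are dominated by $|s|+c_2$, which is $Q$-integrable by (3) and Assumption 2. So $Qs$ is the derivative of $QM(\theta,\cdot)$ at its interior minimum, and $Qs=0$. With $\Delta=\tilde\theta_0^{(c)}-\Theta_0$, we claim that
$$\frac{|S(s)|}{S(c_2+|s|/\rho)}\le\min\{|\Delta|,\rho\}\le\frac{|S(s)|}{S(c_1)}.\tag{7}$$
We have $F'(\Theta_0)=S(s)$, and $S(c_1)\le F''\le S(c_2)$ within distance $\rho$ of $\Theta_0$.

If $|\Delta|<\rho$, then $F'(\tilde\theta_0^{(c)})=0$, and the mean value theorem gives (7). If $\Delta\ge\rho$, the left inequality follows from $|S(s)|\le S(|s|)$. The right one follows from
$$0\ge F'(\Theta_0+r)\ge S(s)+rS(c_1),\qquad 0<r<\rho.$$
The case $\Delta\le-\rho$ is symmetric. Now apply Lemma 2 to both ends of (7). ∎

### Proof of Proposition 1

For Student's density, $p(y\mid\theta)/p(y\mid\theta')\le B$ for some constant $B$, all $y$, and all $\theta,\theta'\in[0,1]$. Both $q$ and $p(\cdot\mid z)$ are mixtures of these densities, so $\mathcal K_k/B\le w_k\le B\mathcal K_k$. Every $z_0$ is regular, by Scheffé's lemma and the compact support of the kernel.

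(a) Consider the event that $|z_1-z_0|\le b$ and $|\hat\theta_k|\le1$ for $2\le k\le K$. It has positive $P_0$-probability and is independent of $\zeta_1$. On it,
$$|\hat\theta_0^{(c)}|\ge\frac{|\zeta_1|-1}{B^2(K+1)}-\max\{1,|\hat\theta_0|\}.$$
Since $\mathbb E\zeta_1^2=\infty$, the mean squared error is infinite.

(b) For $\nu=3$ and $H(y)=1+|y|$, we have $Q(H^2)<\infty$. By (3) and (4),
$$\mathbb E_0[w_1^2H(\hat\theta_1)^2]\le B\,Q(H^2)\,\mathbb E_0\mathcal K_1=O(b).$$
Thus Assumption 2 holds for every admissible bandwidth sequence, and Theorem 1(ii) applies.

(c) By the symmetry of $\zeta_1$, we have $\mathbb E|\zeta_1+r|\ge\mathbb E|\zeta_1|$ for every $r$, so $Q|s|\ge\mathbb E|\zeta_1|$. Lemma 2 and Fatou's lemma give
$$\liminf Kb\;\mathbb E\big(\hat\theta_0^{(c)}-\Theta_0\big)^2\ge a\,(\mathbb E|\zeta_1|)^2\ \mathbb E\Big[\frac1{p(z_0)}\Big].$$
The last expectation is infinite because $p(z)>0$ on all of $\mathbb R$. ∎
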